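\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ACE}{\textup{\textsc{ACE}}}
\newcommand{\TACE}{\textup{\textsc{TACE}}}
\newcommand{\OFF}{\mathbf{OFF}}
\newcommand{\ON}{\mathbf{ON}}
\newcommand{\LP}{\mathbf{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Online Service Chain Embedding with Unknown I.I.D.\ Holding Times:\\
The Exact Competitive Ratio for Large Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\begin{abstract}
A service chain request occupies up to $\ell$ capacitated network nodes for a
time which is usually unknown when the request is admitted. This paper studies
how to admit a maximum number of requests online when their holding times are
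drawn independently from one arbitrary, unknown distribution. The requests and
their arrival times are fixed by an oblivious adversary. The benchmark knows the
request sequence and the distribution, but learns a holding time only after
deciding on the request. We prove that, for every $\ell$ and every distribution,
the optimal competitive ratio tends to
\[
\rho_\ell=\min_{b\ge1}\ b\Bigl(1+\frac{\ell}{e^b-1}\Bigr)
\]
as the capacities grow; for large $\ell$, this is $\ln\ell+\ln\ln\ell+1+o(1)$.
A deterministic algorithm which uses no information about the distribution is
$(1+\varepsilon)\rho_\ell$-competitive once all capacities exceed a threshold of
order $\varepsilon^{-3}\log(2\ell)\log(2\ell/\varepsilon)$. No randomized
algorithm beats $\rho_\ell$, even if it knows the distribution. For $\ell\ge3$,
the exact ratio appears to be new even for requests which never leave.
We also show that the algorithm of Lukovszki and Schmid, run on the current
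loads, remains $O(\log 2\ell)$-competitive for every distribution under their
assumption of logarithmic capacities. Both upper bounds extend to Virtual
Circuit Routing with routes of at most $\ell$ links.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a virtualized network, a customer can ask for its traffic to be processed by
a \emph{service chain}, for example a firewall followed by a cache and a
transcoder. Each function has several instances of limited capacity. The
operator has to decide at once whether to accept the customer and which
instances to use.

Lukovszki and Schmid~\cite{LS} formalized this task as the \emph{Online Service
Chain Embedding Problem (OSCEP)}. For chains of length $\ell$ and capacities at
least $\log(2\ell+2)$, their algorithm $\ACE$ is
$(1+2\log(2\ell+2))$-competitive, which is optimal up to a constant factor.
Their analysis concerns requests which never leave. They suggest in a remark
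that bounded or unknown durations can be handled by techniques from Virtual
Circuit Routing.

Unknown durations are, however, a difficulty for these techniques too. The
algorithm of Awerbuch, Azar, and Plotkin~\cite{AAP} must be told each duration,
and its ratio grows with the range of the durations. Other algorithms reroute
admitted requests~\cite{AAPW}, let requests wait~\cite{EMP}, or assume Poisson
arrivals and exponential holding times~\cite{KPP}.

Teletraffic theory suggests what one might hope for. The blocking probabilities
of a loss network with fixed routes and Poisson arrivals are \emph{insensitive}:
they depend on the holding time distribution only through its mean~\cite{Kelly}.
We show that, for large capacities, the optimal competitive ratio is insensitive
as well, although the arrivals are adversarial.

\subsection{Paper Scope}

We study OSCEP with holding times which are independent and identically
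distributed. The distribution $\cD$ is unknown and unrestricted. It may have
atoms, heavy tails, or an infinite mean, and a request may stay forever.
The arrival times, the endpoints, and the network are chosen by an adversary who
does not see the holding times. Requests cannot be delayed, preempted, or
rerouted. We compare with the best policy which knows $\cD$ and all future
requests, but does not know the holding time of a request before deciding on it.
If all holding times are infinite, this is the problem of~\cite{LS}, with the
same benchmark.

\subsection{Our Contribution}

Let $\kappa$ be the smallest node capacity, and define
\begin{equation}\label{eq:rho}
\rho_\ell=\min_{b\ge1}\ b\Bigl(1+\frac{\ell}{e^b-1}\Bigr).
\end{equation}
Our main result is that \emph{for every $\ell$ and every $\cD$, the optimal
competitive ratio tends to $\rho_\ell$ as $\kappa\to\infty$}. Neither
randomization nor knowledge of $\cD$ changes the limit. In detail:

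\begin{enumerate}
\item We give a deterministic algorithm $\TACE$ which is
$(1+\varepsilon)\rho_\ell$-competitive for all distributions simultaneously,
provided that $\kappa$ exceeds a threshold of order
$\varepsilon^{-3}\log(2\ell)\log(2\ell/\varepsilon)$
(Theorem~\ref{thm:tace}). The threshold does not depend on $\cD$, on the network
size, or on the number of requests. The algorithm uses no clock and estimates
nothing.

\item We prove that no deterministic or randomized algorithm has a ratio below
$\rho_\ell$, for any $\ell$, any $\kappa$, and any known $\cD$
(Theorem~\ref{thm:lower}). For $\ell\le2$ we obtain this by a reduction from
known bounds for online matching. For $\ell\ge3$ we give a new construction,
which also yields the exact ratio of fractional online hypergraph matching with
$\ell$ offline vertices per hyperedge. To the best of our knowledge, only the
leading term $\ln\ell$ of this ratio was known~\cite{TU}.

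\item We show that $\ACE$ itself, run on the current loads, is
$O(\ell^{1/\kappa}\log2\ell)$-competitive for every $\cD$ and every $\kappa\ge1$
(Theorem~\ref{thm:ace}). Under the capacity assumption of~\cite{LS}, its ratio
is thus still logarithmic in $\ell$.
\end{enumerate}

Some values are listed below. The bound of~\cite{LS} needs less capacity than
$\TACE$, but applies to permanent requests only.
\begin{center}
\begin{tabular}{l|cccccc}
$\ell$ & 1 & 2 & 3 & 4 & 5 & 10\\ \hline
$\rho_\ell$ & 1.58 & 2.16 & 2.75 & 3.22 & 3.56 & 4.56\\
$1+2\log(2\ell+2)$ & 5.00 & 6.17 & 7.00 & 7.64 & 8.17 & 9.92
\end{tabular}
\end{center}

\subsection{Outline}

Section~\ref{sec:model} defines the model and relates it to earlier work.
Section~\ref{sec:lp} bounds the benchmark by a linear program and proves the
maximal inequality behind both upper bounds. Section~\ref{sec:alg} presents and
analyzes the algorithms, and Section~\ref{sec:lower} proves the lower bound.
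Section~\ref{sec:summary} concludes.

\section{Model}\label{sec:model}

The network is an undirected graph $G=(V,E)$. Its nodes host instances of the
functions $F_1,\dots,F_\ell$ and have integer capacities
$\kappa(v)\ge\kappa\ge1$. The input is a sequence
$\sigma=(\sigma_1,\dots,\sigma_k)$ of requests $\sigma_j=(s_j,t_j)$ with arrival
times $\tau_1\le\dots\le\tau_k$. Requests with equal arrival times are processed
in the order of their indices.

A chain $c=(v_1,\dots,v_\ell)$ is \emph{valid} for $\sigma_j$ if each $v_i$
hosts $F_i$ and some walk of at most $r$ hops leads from $s_j$ through
$v_1,\dots,v_\ell$ to $t_j$. Let $\cC_j$ be the set of valid chains. We regard a
chain as a set of at most $\ell$ nodes. The upper bounds use no other property
of $\cC_j$.

On the arrival of $\sigma_j$, an algorithm either rejects it or embeds it on a
chain $c\in\cC_j$. In the latter case the request is \emph{active} during
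$[\tau_j,\tau_j+D_j)$ and uses one unit of capacity at each node of $c$.
Capacities may never be exceeded. The \emph{holding times} $D_1,\dots,D_k$ are
independent samples from a distribution $\cD$ on $(0,\infty]$. The sequence
$\sigma$ and the arrival times are fixed before these are drawn. By
conditioning, this covers every random arrival process which is independent of
the holding times.

An online algorithm knows the network and observes arrivals and departures as
they occur. An \emph{offline policy} knows $\sigma$, all arrival times, and
$\cD$, and is told $D_j$ immediately after its decision on $\sigma_j$.
Let $\ON(\sigma)$ be the expected number of requests admitted by a given online
algorithm, and let $\OFF(\sigma)$ be the supremum of this number over all
offline policies. The algorithm is \emph{$R$-competitive} for $\cD$ if
$\OFF(\sigma)\le R\cdot\ON(\sigma)$ for all networks and all $\sigma$.
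If $\cD$ is a point mass, $\OFF$ is the usual offline optimum.

One cannot tell the benchmark $D_j$ \emph{before} its decision. Take a single
node of capacity $\kappa$, arrivals at times $1,\dots,k$, and holding times
which are $1/2$ or $\infty$ with equal probability. Each request admitted online
stays forever with probability $1/2$, so $\ON(\sigma)\le2\kappa$. With hindsight
one admits all short requests, $k/2$ in expectation. By averaging, the example
also excludes a bounded ratio for unknown worst-case holding times.

We write $\log$ for the binary and $\ln$ for the natural logarithm.

\subsection{Putting the Model into Perspective}

Node prices which are exponential in the load go back to Virtual Circuit
Routing~\cite{AAP}. Our accounting of these prices follows the online
primal-dual method~\cite{BN}.

For $\ell=1$, our model is online matching with \emph{reusable resources};
see~\cite{NU} for a survey. Gong et al.~\cite{Gong} showed that the greedy
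algorithm is $2$-competitive. Goyal, Iyengar, and Udwani~\cite{GIU} obtained the
optimal ratio $e/(e-1)$ for large capacities and arbitrary known distributions,
and Chowdhury~\cite{Chow} recently gave an optimal deterministic algorithm.
These works allow a different distribution for each resource, and our interest
is in $\ell\ge2$. We borrow an idea of~\cite{GIU}: the identical units of a
resource are ranked, and the price depends on the best available rank rather
than on the number of available units. The tiers of $\TACE$ are a coarse form of
this ranking.

Requests for several reusable resources at once have been studied under
stochastic assumptions on the arrivals, e.g., in~\cite{KPP,BM,ANN}. We are not
aware of an earlier guarantee which is sublinear in $\ell$ and independent of
$\cD$ when the arrivals are adversarial.

With permanent requests and large capacities, OSCEP is closely related to
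fractional online hypergraph matching. There the optimal ratio is $e/(e-1)$ for
$\ell=1$~\cite{KVV,KP}. Borst, Kashaev, and Koh~\cite{BKK} proved that it is
$(e+1)/(e-1)$ for $\ell=2$, that is, for $3$-uniform hypergraphs in which one
vertex of each hyperedge arrives online. For arriving hyperedges of size $\ell$,
Tr\"obst and Udwani~\cite{TU} proved that it is $(1+o(1))\ln\ell$.

Our lower bound presents a sequence of growing matchings and certifies the bound
by vertex weights, as Gamlath et al.~\cite{GKMSW} do for edge arrivals in
graphs. To form the matchings we use the theory of \emph{complete mixability} of
Wang and Wang~\cite{WW}. The same extremal coupling problem arises when
$p$-values are merged by their harmonic mean. For $\ell\ge3$, the number
$\rho_\ell$ is the constant found in that setting by Vovk and Wang~\cite{VW}.

\section{Linear Program and Maximal Inequality}\label{sec:lp}

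For $i\le j$, let $p_{ij}=\Pr[D_i>\tau_j-\tau_i]$. This is the probability that
$\sigma_i$, if admitted, is active at time $\tau_j$. As the holding times are
identically distributed,
\begin{equation}\label{eq:mono}
p_{1j}\le p_{2j}\le\dots\le p_{jj}=1 .
\end{equation}
Consider the following program, which has a variable $x_{j,c}\ge0$ for each $j$
and each $c\in\cC_j$. We abbreviate $x^v_j=\sum_{c\in\cC_j:\,v\in c}x_{j,c}$.
\begin{align}
\text{maximize}\quad & \sum_{j}\sum_{c\in\cC_j}x_{j,c} \notag\\
\text{s.t.}\quad & \sum_{c\in\cC_j}x_{j,c}\le1 && \forall\, j, \label{eq:lp1}\\
& \sum_{i\le j}p_{ij}\,x^v_i\le\kappa(v) && \forall\, j,\ \forall\, v\in V. \label{eq:lp2}
\end{align}
Its optimal value $\LP$ is at least $\OFF(\sigma)$. Indeed, given an offline
policy, let $x_{j,c}$ be the probability that it embeds $\sigma_j$ on $c$.
Constraints~(\ref{eq:lp1}) clearly hold. The decision on $\sigma_i$ is
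independent of $D_i$, so the left side of~(\ref{eq:lp2}) is the expected load of
$v$ just after the decision on $\sigma_j$.

From now on $x$ is a fixed optimal solution. Since chains have at most $\ell$
nodes,
\begin{equation}\label{eq:total}
\sum_v\sum_j x^v_j\le\ell\cdot\LP .
\end{equation}

For a nonnegative sequence $a=(a_1,\dots,a_k)$, define its \emph{predicted load}
\[
Q_j(a)=\sum_{i<j}p_{ij}\,a_i .
\]
We will take $a$ to be the indicator of certain admissions of the online
algorithm. The next lemma limits how much of the solution $x$ can arrive while
their predicted load is high. If time is measured by the traffic which $x$ sends
through $v$, then~(\ref{eq:mono}) and~(\ref{eq:lp2}) bound $Q_j(a)$ by a
one-sided Hardy--Littlewood maximal function of $a$. The proof is a discrete
version of Riesz's rising sun argument~\cite{Riesz}, and it loses no constant
factor.

\begin{lemma}\label{lem:max}
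For every node $v$, every nonnegative sequence $a$, and every $\lambda>0$,
\[
\sum_{j:\,Q_j(a)>\lambda}x^v_j\ \le\ \frac{\kappa(v)}{\lambda}\sum_i a_i .
\]
\end{lemma}

\begin{proof}
Let $J=\{j:Q_j(a)>\lambda\}$ and $d_i=a_i-\lambda x^v_i/\kappa(v)$, and put
$p_{0j}=0$. For $j\in J$, Constraint~(\ref{eq:lp2}) and summation by parts give
\[
0<\sum_{i\le j}p_{ij}d_i=\sum_{m=1}^{j}(p_{mj}-p_{m-1,j})\sum_{i=m}^{j}d_i .
\]
The coefficients $p_{mj}-p_{m-1,j}$ are nonnegative by~(\ref{eq:mono}). Hence
there is an index $m(j)\le j$ with $\sum_{i=m(j)}^jd_i>0$.

Select the interval $[m(j),j]$ for the largest $j\in J$. Continue with the
largest element of $J$ below $m(j)$, and so on. The selected intervals are
disjoint, their union $I$ contains $J$, and $\sum_{i\in I}d_i\ge0$. Therefore
\[
\frac{\lambda}{\kappa(v)}\sum_{j\in J}x^v_j
\le\frac{\lambda}{\kappa(v)}\sum_{i\in I}x^v_i\le\sum_{i\in I}a_i\le\sum_ia_i .
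\qedhere
\]
\end{proof}

The lemma is deterministic. We may therefore apply it to each outcome of a
random sequence $a$, however $a$ depends on the holding times.

\section{Competitive Online Algorithms}\label{sec:alg}

\subsection{Algorithms}

Both algorithms assign a price to each node, and admit a request if it has a
sufficiently cheap valid chain. Ties are broken by a fixed rule. Hence, for a
given input, the decision on $\sigma_i$ is a function of $D_1,\dots,D_{i-1}$.

\paragraph{Tiered $\ACE$ ($\TACE$).}
Let $0<\varepsilon\le1$, let $b$ attain the minimum in~(\ref{eq:rho}), and put
$\eta=\varepsilon/8$ and $H=\lceil b/\eta\rceil$. Assume that
\begin{equation}\label{eq:cap}
\kappa\ \ge\ H\cdot\bigl\lceil 2\eta^{-2}\ln(\ell/\eta)\bigr\rceil .
\end{equation}
Substituting $1+\ln\ell$ in~(\ref{eq:rho}) shows that
$b\le\rho_\ell\le2(1+\ln\ell)$. So the right side of~(\ref{eq:cap}) is
$O(\varepsilon^{-3}\log(2\ell)\log(2\ell/\varepsilon))$.

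Each node $v$ has \emph{tiers} $1,\dots,H$, each with
$w_v=\lfloor\kappa(v)/H\rfloor$ slots. The \emph{level} $h_v(j)$ is the largest
$h\in\{0,\dots,H\}$ such that tiers $1,\dots,h$ of $v$ are all full when
$\sigma_j$ arrives. A node at level $h$ has the price
\[
y_h=\frac{e^{bh/H}-1}{e^b-1}.
\]
\begin{itemize}
\item When $\sigma_j$ arrives, find a chain $c\in\cC_j$ of minimum total price
$P_j=\sum_{v\in c}y_{h_v(j)}$. If $\cC_j$ is empty, let $P_j=\infty$.
\item If $P_j<1$, admit $\sigma_j$ on $c$. At each $v\in c$, it takes a free
slot in tier $h_v(j)+1$ and keeps this slot until it leaves. Otherwise, reject
$\sigma_j$.
\end{itemize}
Since $y_H=1$, a node at level $H$ is never chosen, and capacities are
respected. Requests are not moved to lower tiers. Thus one departure from a low
tier makes a node cheap, even if its total load is high.

\paragraph{$\ACE$ on the current loads.}
Let $\mu=2\ell+2$, and let $L_v(j)$ be the number of active requests at $v$ when
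$\sigma_j$ arrives. The price of $v$ is $\pi_v(j)=\mu^{L_v(j)/\kappa(v)}-1$.
The algorithm admits $\sigma_j$ on a chain $c\in\cC_j$ with
$\sum_{v\in c}\pi_v(j)\le\ell$ if there is one. This is the rule of~\cite{LS},
with departed requests no longer counted. A full node has price $\mu-1>\ell$, so
capacities are respected.

\subsection{Analysis}

We begin with $\TACE$. Lemma~\ref{lem:tail} shows that a tier is unlikely to be
full when its predicted load is low. Lemma~\ref{lem:tier} combines this with the
maximal inequality: the part of $x$ which finds a tier full is paid for by the
admissions to that tier. Theorem~\ref{thm:tace} follows by summing over the
tiers.

\begin{lemma}\label{lem:tail}
Let each $a_i\in[0,1]$ be a function of $D_1,\dots,D_{i-1}$, and let
$N_j=\sum_{i<j}a_i\one[D_i>\tau_j-\tau_i]$. For all $j$, $w>0$, and $0<\eta<1$,
\[
\Pr\bigl[N_j\ge w\ \text{ and }\ Q_j(a)\le(1-\eta)w\bigr]\le e^{-\eta^2w/2}.
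\]
\end{lemma}

\begin{proof}
Let $\theta=-\ln(1-\eta)$. By independence and convexity,
\[
\E\bigl[e^{\theta a_i\one[D_i>\tau_j-\tau_i]}\mid D_1,\dots,D_{i-1}\bigr]
=1+p_{ij}(e^{\theta a_i}-1)\le\exp\bigl((e^\theta-1)p_{ij}a_i\bigr).
\]
Taking conditional expectations for $i=j-1,\dots,1$ in turn, we get
$\E\exp(\theta N_j-(e^\theta-1)Q_j(a))\le1$. On the event in question, the
exponent is at least $(\theta-\eta)w\ge\eta^2w/2$. The claim follows from
Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:tier}
Let $A_{v,h}$ be the expected number of requests which $\TACE$ places in tier
$h$ of node $v$. Then
\[
\sum_jx^v_j\,\Pr[\text{tier $h$ of $v$ is full when $\sigma_j$ arrives}]
\ \le\ \frac{H}{(1-\eta)^2}\,A_{v,h}+\frac{\eta}{\ell}\sum_jx^v_j .
\]
\end{lemma}

\begin{proof}
Let $a_i$ indicate that $\sigma_i$ is placed in this tier. The tier is full at
the arrival of $\sigma_j$ exactly if $N_j\ge w_v$. By~(\ref{eq:cap}), we have
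$w_v\ge2\eta^{-2}\ln(\ell/\eta)$. Lemma~\ref{lem:tail} therefore gives
\[
\Pr[N_j\ge w_v]\le\Pr[Q_j(a)>(1-\eta)w_v]+\eta/\ell .
\]
Applying Lemma~\ref{lem:max} to each outcome and taking expectations, we obtain
\[
\sum_jx^v_j\Pr[Q_j(a)>(1-\eta)w_v]\le\frac{\kappa(v)}{(1-\eta)w_v}\,A_{v,h}.
\]
Finally, $\kappa(v)/w_v\le H(1+1/w_v)\le H(1+\eta)\le H/(1-\eta)$.
\end{proof}

\begin{theorem}\label{thm:tace}
Let $\ell\ge1$ and $0<\varepsilon\le1$, and let the capacities
satisfy~(\ref{eq:cap}). Then $\TACE$ is $(1+\varepsilon)\rho_\ell$-competitive
for every distribution $\cD$. The bound also holds against $\LP$.
\end{theorem}

\begin{proof}
Let $z_j=\max\{0,1-P_j\}$, which is zero for rejected requests. Every
$c\in\cC_j$ satisfies $1\le z_j+\sum_{v\in c}y_{h_v(j)}$. We multiply by
$x_{j,c}$, sum, and use~(\ref{eq:lp1}):
\begin{equation}\label{eq:pd}
\LP\le\E\sum_jz_j+\sum_v\sum_jx^v_j\,\E\,y_{h_v(j)} .
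\end{equation}
Let $\Delta_h=y_h-y_{h-1}$, so that $\sum_{h=1}^H\Delta_h=1$. The price of a
node is at most the sum of $\Delta_h$ over its full tiers. By
Lemma~\ref{lem:tier} and~(\ref{eq:total}), the last term of~(\ref{eq:pd}) is
therefore at most
\[
\frac{H}{(1-\eta)^2}\sum_v\sum_h\Delta_hA_{v,h}+\eta\,\LP .
\]
Since $b/H\le\eta$, we have $e^{b/H}-1\le(b/H)/(1-\eta)$. With
$\gamma=b/(1-\eta)^3$, this gives
\[
\frac{H}{(1-\eta)^2}\,\Delta_h
=\frac{H(e^{b/H}-1)}{(1-\eta)^2}\Bigl(y_{h-1}+\frac1{e^b-1}\Bigr)
\le\gamma\Bigl(y_{h-1}+\frac1{e^b-1}\Bigr).
\]
A request is placed in tier $h$ of $v$ only when the price of $v$ is $y_{h-1}$.
Collecting the terms of each admitted request, we get
\[
(1-\eta)\,\LP\le
\E\sum_{j\text{ admitted}}\Bigl(1-P_j+\gamma P_j+\frac{\gamma\ell}{e^b-1}\Bigr).
\]
As $\gamma\ge1$ and $P_j<1$, each summand is at most
$\gamma(1+\ell/(e^b-1))=\rho_\ell/(1-\eta)^3$. Hence
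\[
\LP\le\frac{\rho_\ell}{(1-\eta)^4}\,\ON(\sigma)
\le\frac{\rho_\ell}{1-\varepsilon/2}\,\ON(\sigma)
\le(1+\varepsilon)\rho_\ell\,\ON(\sigma).\qedhere
\]
\end{proof}

We now turn to $\ACE$ and to small capacities. Here a single request may double
the price of a node, and the concentration bound of Lemma~\ref{lem:tail} is too
weak. Instead, we compare each load with the loads just below it. Fix a node
$v$. For an integer $h\ge0$, let
\[
B_h=\sum_jx^v_j\,\Pr[L_v(j)\ge h],
\]
and let $A_h$ be the expected number of requests $\sigma_i$ which $\ACE$ embeds
through $v$ while $L_v(i)\ge h$.

\begin{lemma}\label{lem:rec}
For all integers $h\ge0$ and $w\ge1$, and all $0<\delta<1$,
\[
B_{h+w}\le\delta B_h+\Bigl(1+\ln\frac1\delta\Bigr)\frac{\kappa(v)}{w}\,A_h .
\]
\end{lemma}

\begin{proof}
Let $a_i$ indicate that $\sigma_i$ is embedded through $v$ and $L_v(i)\ge h$,
and write $Q_j=Q_j(a)$. Fix $j$. Call $i<j$ a \emph{survivor} if $\sigma_i$ is
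embedded through $v$ and $D_i>\tau_j-\tau_i$. The number of survivors is
$L_v(j)$. For $i<j$, let $a'_i$ indicate that the following three conditions
hold:
\begin{enumerate}
\item $\sigma_i$ is embedded through $v$;
\item at least $h$ survivors have an index smaller than $i$;
\item $\sum_{m\le i}p_{mj}a_m\le w$.
\end{enumerate}
Then $a'_i$ is a function of $D_1,\dots,D_{i-1}$. Earlier survivors are active
at time $\tau_i$, so $a'_i\le a_i$. Consequently,
\[
\sum_{i<j}p_{ij}a'_i\le\one[L_v(j)\ge h]\cdot\min\{Q_j,w\}.
\]
The expectation of the left side is the expected number of survivors with
$a'_i=1$. If $L_v(j)\ge h+w$ and $Q_j\le w$, there are at least $w$ such
survivors. By Markov's inequality,
\begin{align*}
\Pr[L_v(j)\ge h+w]
&\le\Pr[Q_j>w]+\E\bigl[\one[L_v(j)\ge h]\cdot\min\{Q_j/w,1\}\bigr]\\
&\le\Pr[Q_j>w]+\delta\Pr[L_v(j)\ge h]+\int_\delta^1\Pr[Q_j>uw]\,du .
\end{align*}
(The first step is the truncation used in Lenglart's inequality~\cite{Len}.)
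Multiply by $x^v_j$ and sum over $j$. By Lemma~\ref{lem:max}, we have
$\sum_jx^v_j\Pr[Q_j>uw]\le\kappa(v)A_h/(uw)$ for all $u>0$, and the claim
follows.
\end{proof}

\begin{theorem}\label{thm:ace}
For every $\kappa\ge1$ and every distribution $\cD$, $\ACE$ is
$(3+96\,\mu^{1/\kappa}\log\mu)$-competitive, where $\mu=2\ell+2$. In particular,
it is $O(\log2\ell)$-competitive if $\kappa\ge\log\mu$.
\end{theorem}

\begin{proof}
Fix a node $v$, and put $w=\lceil\kappa(v)/(2\log\mu)\rceil$ and
$q=\mu^{w/\kappa(v)}$. Then $\mu^{(w-1)/\kappa(v)}\le\sqrt2$, so
$q\le\sqrt2\,\mu^{1/\kappa}$. With $g_j=\lfloor L_v(j)/w\rfloor$, we also have
\[
q^{g_j}\le\pi_v(j)+1\le\sqrt2\,q^{g_j}.
\]
Let $M_v$ be the expected sum of $\pi_v(j)+1$ over the requests $\sigma_j$
embedded through $v$. Let $S=\sum_{n\ge0}q^nB_{(n+1)w}$, which is a finite sum.
Summing geometric series gives
\[
\sum_jx^v_j\,\E\,q^{g_j}=B_0+(q-1)S
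\qquad\text{and}\qquad
(q-1)\sum_{n\ge0}q^nA_{nw}\le qM_v .
\]
We apply Lemma~\ref{lem:rec} with $\delta=1/(8q)$. The coefficient of $A_h$ is
then
\[
(1+\ln8)\frac{\kappa(v)}{w}+\ln\mu\le\bigl(2(1+\ln8)+\ln2\bigr)\log\mu\le7\log\mu .
\]
Taking $h=nw$, multiplying by $q^n$, and summing over $n$ yields
\[
S\le\frac{B_0+qS}{8q}+7\log\mu\sum_{n\ge0}q^nA_{nw}.
\]
Hence $(q-1)S\le B_0/7+8q(\log\mu)M_v$, and
\begin{equation}\label{eq:node}
\sum_jx^v_j\,\E\,\pi_v(j)
\le\Bigl(\frac{8\sqrt2}{7}-1\Bigr)B_0+8\sqrt2\,q(\log\mu)M_v
\le\frac23\sum_jx^v_j+16\,\mu^{1/\kappa}(\log\mu)M_v .
\end{equation}

The admission rule implies $\sum_vM_v\le2\ell\cdot\ON(\sigma)$. It also implies
$\ell\le\ell\cdot\one[\sigma_j\text{ admitted}]+\sum_{v\in c}\pi_v(j)$ for every
$c\in\cC_j$. We multiply the latter by $x_{j,c}$, sum, and take expectations.
By~(\ref{eq:lp1}), (\ref{eq:total}), and~(\ref{eq:node}),
\[
\ell\cdot\LP\le\ell\cdot\ON(\sigma)+\frac23\,\ell\cdot\LP
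+32\,\ell\,\mu^{1/\kappa}(\log\mu)\,\ON(\sigma).
\]
Rearranging proves the theorem.
\end{proof}

\textbf{Remarks.}
First, $\cC_j$ may be any family of sets of at most $\ell$ resources. Both
theorems therefore hold for individual length or stretch bounds, and for
requests which ask for different functions. Taking the links as resources, they
hold for Virtual Circuit Routing with unit bandwidths and routes of at most
$\ell$ links. The only nontrivial computation is the search for a cheapest valid
chain. For service chains, enumeration takes polynomial time when $\ell$ is
constant.

Second, identical distributions were used only through~(\ref{eq:mono}). The
theorems hold for all independent holding times with this property, for instance
if all active requests leave at a common rate which varies arbitrarily with the
time of day.

\section{Optimality}\label{sec:lower}

We now show that $\rho_\ell$ cannot be improved for any distribution.

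\begin{theorem}\label{thm:lower}
Let $\ell\ge1$ and $\kappa\ge1$, and let $\cD$ be any distribution on
$(0,\infty]$. Every deterministic or randomized online algorithm has a
competitive ratio of at least $\rho_\ell$ for $\cD$. This holds even if the
algorithm knows $\cD$, all capacities equal $\kappa$, and each node hosts at
most one function.
\end{theorem}

The proof passes through the \emph{fractional matching problem} on a finite set
$U$ of resources. Here a request is a nonempty family $W$ of $\ell$-element
subsets of $U$. On its arrival, the algorithm irrevocably distributes a mass of
at most $1$ over the sets in $W$. For each resource, the total mass of the sets
containing it must never exceed $1$. The algorithm maximizes the total mass and
is compared with the fractional offline optimum.

Lemma~\ref{lem:lift} realizes this problem in a network, where the valid chains
must be determined by the length bound alone. Lemmas~\ref{lem:root}
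and~\ref{lem:measure} prepare a hard instance for $\ell\ge3$, and
Lemma~\ref{lem:frac} analyzes it.

\begin{lemma}\label{lem:lift}
Suppose that, for some $\kappa$ and $\cD$, an online algorithm is
$R$-competitive on the networks described in Theorem~\ref{thm:lower}. Then for
every finite $U$ and every $R'>R$, the fractional matching problem on $U$ has a
deterministic $R'$-competitive algorithm.
\end{lemma}

\begin{proof}
An \emph{option} $f$ consists of a possible request $W$ and one set in $W$. Let
$\mathcal O$ be the finite set of all options. List the resources of option $f$
as $u_{f,1},\dots,u_{f,\ell}$, with the second index read modulo $\ell$. Let
$\Gamma=(\mathbb Z_{\ell+1})^{\mathcal O}$, and let $\chi_f\in\Gamma$ be the
unit vector of $f$.

The network has layers $0,\dots,\ell+1$. For $1\le i\le\ell$, layer $i$ consists
of the nodes $(u,i,g)$ with $u\in U$ and $g\in\Gamma$, and these nodes host
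$F_i$. For each $W$, each $m\in\mathbb Z_\ell$, and each $g\in\Gamma$, there is
a source $s_{W,m,g}$ in layer $0$ and a destination $t_{W,m,g}$ in layer
$\ell+1$. For every option $f$ of $W$, we add the edges of the path
\[
s_{W,m,g},\ (u_{f,m+1},1,g+\chi_f),\ (u_{f,m+2},2,g+2\chi_f),\ \dots,\
(u_{f,m+\ell},\ell,g+\ell\chi_f),\ t_{W,m,g}.
\]
We call this path a \emph{lift} of $f$. Each option has $Z=\ell|\Gamma|$ lifts.
If $u$ is a resource of $f$, then each of the $Z$ nodes $(u,i,g)$ lies on
exactly one lift of $f$.

Let $r=\ell+1$. A walk of at most $r$ hops from $s_{W,m,g}$ to $t_{W,m,g}$
advances by one layer per hop. Suppose that its edges come from the options
$f_1,\dots,f_\ell,f$, in this order. Comparing the two resulting expressions for
its node in layer $\ell$, we get $\chi_{f_1}+\dots+\chi_{f_\ell}=\ell\chi_f$.
As the modulus is $\ell+1$, coordinate $f$ shows that
$f_1=\dots=f_\ell=f$. So the valid routes for this pair are exactly its lifts of
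the options of $W$.

Let $K$ be a large multiple of $\kappa$. Replace each node $(u,i,g)$ by
$K/\kappa$ twins of capacity $\kappa$, joining all twins of adjacent nodes. Each
group of twins behaves like one node of capacity $K$.

The fractional algorithm simulates the given algorithm on this network. When $W$
arrives, it issues $K$ copies of each of the $Z$ requests
$(s_{W,m,g},t_{W,m,g})$. All arrival times are $0$, so no request leaves during
the simulation. The mass given to an option $f$ of $W$ is the expected number of
these requests embedded on lifts of $f$, divided by $KZ$. The masses for $W$ sum
to at most $1$. The nodes belonging to a resource have total capacity $KZ$, so
the resource constraints hold too. The total mass is $\ON(\sigma)/(KZ)$.

Conversely, let a fractional optimum put total mass $z_f$ on option $f$, and let
$z=\sum_fz_f$. For a nonempty input, $z\ge1$. Embedding $\lfloor Kz_f\rfloor$
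requests on each lift of each $f$ is feasible. Thus
\[
\OFF(\sigma)\ge Z(Kz-|\mathcal O|)\ge KZz\,(1-|\mathcal O|/K).
\]
The fractional algorithm has ratio at most $R/(1-|\mathcal O|/K)$, which is
below $R'$ for large $K$.
\end{proof}

\begin{lemma}\label{lem:root}
We have $\rho_1=e/(e-1)$ and $\rho_2=(e+1)/(e-1)$. For $\ell\ge3$, the minimizer
$b$ in~(\ref{eq:rho}) satisfies $e^b>\ell-1$ and
\begin{equation}\label{eq:root}
(e^b+\ell-1)(1-e^{-b})=\ell b .
\end{equation}
Moreover, $\rho_\ell=\ln\ell+\ln\ln\ell+1+o(1)$ as $\ell\to\infty$.
\end{lemma}

\begin{proof}
Let $\varphi(b)=(e^b+\ell-1)(1-e^{-b})-\ell b$. The function minimized
in~(\ref{eq:rho}) has derivative $e^b\varphi(b)/(e^b-1)^2$. We have
$\varphi(0)=0$ and $\varphi'(b)=e^{-b}(e^b-1)(e^b-\ell+1)$.

For $\ell\le2$, the function $\varphi$ is positive on $(0,\infty)$, and the
minimum is at $b=1$. For $\ell\ge3$, it decreases up to $\ln(\ell-1)$ and then
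increases to infinity. So it has a unique positive root, and this root exceeds
$\ln(\ell-1)$. Since $\varphi(1)=e-2-(\ell-1)/e<0$, the root also exceeds $1$,
and it is the minimizer.

As $\ell\to\infty$, Equation~(\ref{eq:root}) gives $e^b=(1+o(1))\ell b$. Hence
$b=\ln\ell+\ln\ln\ell+o(1)$ and $\rho_\ell=b+1+o(1)$.
\end{proof}

In the hard instance, each resource has a value, and the number of resources of
value at least $\beta$ is proportional to $1/\beta$. We need to form as many
disjoint $\ell$-tuples as possible whose values sum to at least a given
threshold. For this we use the following theorem.

\begin{fact}[Wang and Wang~\cite{WW}]\label{fact:mix}
Consider a probability distribution on $[\beta_-,\beta_+]$ with a nonincreasing
density and with mean at least $\beta_-+(\beta_+-\beta_-)/\ell$. Then there are
random variables $X_1,\dots,X_\ell$, each with this distribution, whose sum is
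almost surely constant.
\end{fact}

\begin{lemma}\label{lem:measure}
For $\ell\ge3$, there is a measure $\nu$ of total mass $\rho_\ell$ on
$\{(\beta_1,\dots,\beta_\ell)\in(0,\infty)^\ell:\sum_i\beta_i\ge1\}$ such that
the sum of its $\ell$ marginals is at most $d\beta/\beta^2$.
\end{lemma}

\begin{proof}
Take $b$ from Lemma~\ref{lem:root}, and put $\beta_-=1/(e^b+\ell-1)$ and
$\beta_+=e^b\beta_-$. By this definition and Lemma~\ref{lem:root},
\[
\beta_++(\ell-1)\beta_-=1,\qquad \beta_+>(\ell-1)\beta_-,\qquad
\frac1{\beta_-}-\frac1{\beta_+}=\ell b,\qquad
\frac1{\beta_+}=\frac{\ell b}{e^b-1}.
\]
The measure $\nu$ is the sum of two parts.

The first part uses the values in $[\beta_-,\beta_+]$. On this interval,
$1/(\ell b\beta^2)$ is a decreasing probability density. Its mean is
$\ln(\beta_+/\beta_-)/(\ell b)=1/\ell$, which equals
$\beta_-+(\beta_+-\beta_-)/\ell$. By Fact~\ref{fact:mix}, there are $\ell$
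variables with this density whose sum is $1$. We take $b$ times their joint law.
Its marginals sum to $d\beta/\beta^2$ on $[\beta_-,\beta_+]$.

The second part combines one value above $\beta_+$ with $\ell-1$ equal values
below $\beta_-$. It is the image of Lebesgue measure on $(0,1/\beta_+)$ under
\[
u\ \mapsto\ \Bigl(\frac1{1/\beta_+-u},\ \frac1{1/\beta_-+(\ell-1)u},\ \dots,\
\frac1{1/\beta_-+(\ell-1)u}\Bigr).
\]
The sum of the coordinates is convex in $u$. At $u=0$ it equals $1$ and has
derivative $\beta_+^2-(\ell-1)^2\beta_-^2>0$. So the sum is always at least $1$.
The first marginal is $d\beta/\beta^2$ on $(\beta_+,\infty)$. Each of the other
marginals is $d\beta/((\ell-1)\beta^2)$ on an interval below $\beta_-$.

The total mass of the two parts is $b+1/\beta_+=\rho_\ell$.
\end{proof}

\begin{lemma}\label{lem:frac}
Let $\ell\ge3$ and $R<\rho_\ell$. There is a finite set $U$ on which no
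deterministic algorithm for the fractional matching problem is $R$-competitive.
This holds even if each request consists of a single set.
\end{lemma}

\begin{proof}
Choose $\delta>0$ and $\theta>1$ with $(\rho_\ell-\delta)/\theta>R$. Restrict
$\nu$ to a compact subset of $(0,\infty)^\ell$ of mass at least
$\rho_\ell-\delta$, and round all coordinates up to integer powers of $\theta$.
This gives finitely many \emph{types} $\mathbf n=(n_1,\dots,n_\ell)$, with
$\sum_i\theta^{n_i}\ge1$ and with all $|n_i|\le M$ for some integer $M$. Let
$\nu_{\mathbf n}$ be the mass of type $\mathbf n$. By Lemma~\ref{lem:measure},
for each integer $n$,
\begin{equation}\label{eq:supply}
\sum_{\mathbf n}\nu_{\mathbf n}\cdot|\{i:n_i=n\}|
\le\int_{\theta^{n-1}}^{\theta^n}\frac{d\beta}{\beta^2}=(\theta-1)\theta^{-n}.
\end{equation}

Let $T$ and $N$ be large integers. Below, $O(1)$ denotes a quantity bounded
independently of $N$. For each $n$ with $-M-T\le n\le M$, the set $U$ contains
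$\lceil N(\theta-1)\theta^{-n}\rceil$ resources of \emph{value} $\theta^n$. The
total value of all resources is
\[
\Phi=(T+2M+1)(\theta-1)N+O(1).
\]
The requests arrive in phases $m=0,\dots,T$. For each type $\mathbf n$, phase
$m$ contains $\lfloor N\theta^m\nu_{\mathbf n}\rfloor$ requests. Each of them is
a single set, whose resources have the values
$\theta^{n_1-m},\dots,\theta^{n_\ell-m}$. By~(\ref{eq:supply}), the phase needs
at most $N\theta^m(\theta-1)\theta^{-(n+m)}=N(\theta-1)\theta^{-n}$ resources of
value $\theta^n$. We can therefore choose the sets of each phase pairwise
disjoint. So the optimum after phase $m$ is at least
$N\theta^m(\rho_\ell-\delta)-O(1)$.

Suppose that an algorithm is $R$-competitive, and let $Y_m$ be the mass it
assigns in phase $m$. Every set of that phase has total value at least
$\theta^{-m}$, and every resource carries mass at most $1$. Hence
$\sum_m\theta^{-m}Y_m\le\Phi$. Since the input may end after any phase,
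\[
\Phi\ \ge\ \sum_{m=0}^T\theta^{-m}Y_m
\ \ge\ \Bigl(1-\frac1\theta\Bigr)\sum_{m=0}^T\theta^{-m}(Y_0+\dots+Y_m)
\ \ge\ \Bigl(1-\frac1\theta\Bigr)\frac{(T+1)N(\rho_\ell-\delta)}{R}-O(1).
\]
If this held for all $N$, we would get
\[
R\ge\frac{\rho_\ell-\delta}{\theta}\cdot\frac{T+1}{T+2M+1},
\]
which is false for large $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that some algorithm has a ratio $R<\rho_\ell$, and fix $R'$ with
$R<R'<\rho_\ell$. By Lemma~\ref{lem:lift}, the fractional matching problem has
an $R'$-competitive algorithm on every finite set of resources. For $\ell\ge3$,
this contradicts Lemma~\ref{lem:frac}.

For $\ell=1$, the problem is fractional online bipartite matching, where no
ratio below $e/(e-1)$ is possible~\cite{KVV,KP}. For $\ell=2$, it is fractional
online matching in $3$-uniform hypergraphs under vertex arrivals, where no ratio
below $(e+1)/(e-1)$ is possible~\cite{BKK}. By Lemma~\ref{lem:root}, these
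numbers are $\rho_1$ and $\rho_2$.
\end{proof}

Applying Lemma~\ref{lem:lift} to $\TACE$ shows that the bound of
Lemma~\ref{lem:frac} is tight. Thus, for every $\ell\ge3$, the infimum of the
achievable ratios for fractional online hypergraph matching is exactly
$\rho_\ell$. This holds both when hyperedges of size $\ell$ arrive one by one
and when each request offers a choice among such hyperedges.

\section{Summary and Conclusion}\label{sec:summary}

We have studied service chain requests which arrive in an arbitrary, oblivious
manner and stay for independent, identically distributed times. For large
capacities, the optimal competitive ratio against a policy which knows the
arrivals and the distribution is $\rho_\ell$, whatever the distribution is.
A deterministic algorithm approaches this ratio while observing only which of
its slots are occupied. With logarithmic capacities, the original rule of
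Lukovszki and Schmid remains optimal up to a constant factor.

Two questions remain open. We do not know whether capacities of order $\log\ell$
suffice for the ratio $(1+\varepsilon)\rho_\ell$ when $\varepsilon$ is fixed;
Theorem~\ref{thm:tace} needs order $\log^2\ell$. We also do not know to what
extent the optimal ratio depends on the distribution when the capacities are
constant.

\end{document}
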